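# Short Proofs and a Correction for Random Utility Models with Multiple Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theory of Azari Soufiani, Diao, Lai and Parkes (2013) for random utility models with several types of agents. Their main theorem, on identifiability from rankings, is false as stated, for both normal and exponential noise. We give a short and elementary proof of a corrected version. Its added hypothesis on the types holds outside a finite union of proper linear subspaces. We also give a shorter proof, at full strength, of their theorem on strict log-concavity.

## 1 Introduction

In a random utility model, an agent ranks alternatives by noisy scores. Azari Soufiani et al. [2] let the mean scores depend on observed characteristics through a matrix determined by the agent's hidden type. Their main theorem states that the ranking probabilities determine the number of types, their weights and their parameters, provided that the noise is "nice" and a rank condition holds.

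Their argument studies limits of ratios of high derivatives, divides into two cases, and appeals to a classical result on mixtures. Three further lemmas are needed to cover normal noise. All of this can be avoided by recovering the intrinsic utilities *first*. They are shared by all types, so an agent with zero characteristics reveals them. After that, the derivatives of the noise distribution cancel from the equations.

### 1.1 Our Contributions

The identifiability theorem cannot be proved as printed. Examples 1 and 2 refute it for the two noise families that [2] lists as nice, and they do so for different reasons.

Theorem 2 restores the full conclusion under a separation condition that excludes both failures. It allows any number of types and any weights, and it places no restriction on the competing mixture. For normal, Gumbel and exponential noise, it leads to identifiability for almost all type matrices, whatever the intrinsic utilities and the range of characteristics (Corollary 1). Remark 3 records what is not covered.

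Theorem 1 is the log-concavity theorem of [2], unchanged. We obtain strictness by applying Prékopa's ordinary inequality to a density from which a small cap has been removed.

### 1.2 Related work

The reduction to pairwise comparisons and the use of Taylor coefficients come from [2]. We know of no other proof or correction of its identifiability theorem. Fox et al. [4] had earlier used derivatives at the origin, and analyticity, to identify random coefficients in logit models. Similar derivative arguments appear in work on neural networks [1]. Grün and Leisch [5] and Zhao et al. [10] give identifiability conditions for logit and Plackett–Luce mixtures with features.

Our matching of types across pairs follows the work of Rényi [8] and Heppes [6] on recovering a discrete measure from its projections. Example 2 adapts the classical polygon construction from that subject. Theorem 2(b) is close to a result of Tanguy et al. [9], who treat fixed atoms and generic projections. Here the projections are fixed and the atoms are generic.

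Like [2], we rely on Prékopa's inequality [7] for concavity. The equality cases of its functional form were studied by Dubuc [3], but we do not need them.

## 2 Model

There are $M\ge2$ alternatives, with known characteristics $z_1,\dots,z_M\in\mathbb R^L$. An agent has a row vector of characteristics $x\in\mathbb R^K$ and has type $s\in\{1,\dots,S\}$ with probability $\gamma_s>0$. She ranks the alternatives in decreasing order of

$$u_m=\mu_m+\epsilon_m,\qquad \mu_m=\delta_m+xW^sz_m. \tag{1}$$

The $W^s$ are $K\times L$ matrices. The noise vector $\epsilon$ has a fixed, known density and is independent of the type. A *$\delta$-shift* adds one constant to every $\delta_m$ and has no effect on rankings.

When types are hidden, we take the $W^s$ to be distinct and write $\nu$ for the probability measure with mass $\gamma_s$ at $W^s$. Thus $\nu=\nu'$ means that $S=S'$ and that the weights and matrices agree after relabeling.

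For a pair $p=(m,m')$ with $m<m'$, put $a_p=\delta_m-\delta_{m'}$ and $d_p=z_m-z_{m'}$. Let $\Phi_p$ be the cdf of $\epsilon_{m'}-\epsilon_m$. Adding the probabilities of the rankings that place $m$ above $m'$ gives

$$\Pr(m\succ m'\mid x)=\sum_{s=1}^S\gamma_s\,\Phi_p(a_p+xW^sd_p). \tag{2}$$

## 3 Strict Log-concavity and Identifiability

We treat observed types first and hidden types second. The proofs are in the appendix.

### 3.1 Strict Log-concavity of the Likelihood Function

Suppose agents $n=1,\dots,N$ have known characteristics and types and report rankings $\pi^n$. Write $\Psi=(\delta,W^1,\dots,W^S)$, let $\mu^n$ be agent $n$'s vector of means in (1), and set $l(\Psi)=\sum_n\log\Pr(\pi^n\mid\mu^n)$. Let $\widetilde A$ be the matrix of the linear map

$$\big((\delta_m-\delta_M)_{m<M},\,W^1,\dots,W^S\big)\longmapsto(\mu^n_m-\mu^n_M)_{n\le N,\ m<M}.$$

**Theorem 1.** *Let the noise density be positive and strictly log-concave on $\mathbb R^M$, and let $\widetilde A$ have rank $SKL+M-1$. Then, for $0<\lambda<1$,*

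$$l(\lambda\Psi+(1-\lambda)\Psi')\ge\lambda l(\Psi)+(1-\lambda)l(\Psi'),$$

*with equality exactly when $\Psi$ and $\Psi'$ differ by a $\delta$-shift.*

**Remark 1.** The assumption on the noise is the one made in the supplement of [2]. The rank condition there concerns the first $N'\le N$ agents and implies ours.

### 3.2 Identifiability of the Model

Let $I\subset\mathbb R^K$ be a product of closed intervals of positive length. We call $(\delta,\nu)$ *identifiable* if every model $(\delta',\nu')$ with the same ranking probabilities for all $x\in I$ has $\nu'=\nu$, and $\delta'=\delta$ up to a shift. Theorem 2 of [2] asserts identifiability whenever the noise is nice and

$$z_1-z_M,\ \dots,\ z_{M-1}-z_M\ \text{ span }\ \mathbb R^L. \tag{3}$$

Both of the following examples satisfy (3).

**Example 1 (opposite types cancel).** Take $M=2$, $K=L=1$, $z_1=1$, $z_2=0$ and $\delta=0$. Let the noise be i.i.d., for instance normal or exponential, so that $\epsilon_2-\epsilon_1$ is symmetric. Give weight $1/2$ to each of the types $w$ and $-w$. Then (2) equals $1/2$ for every $x$ and every $w>0$, as it does for the single type $0$. Neither the types nor their number is determined.

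**Example 2 (types cannot be matched across pairs).** Take i.i.d. exponential noise of rate one, $M=3$, $K=1$, $L=2$, and

$$z_1=0,\quad z_2=(1,0)^T,\quad z_3=(0,1)^T,\quad \delta=(8,4,0),\quad I=[-1,1].$$

Let $\nu$ be uniform on $\{\pm(1,2),\pm(2,-1)\}$, and let $\nu'$ be uniform on $\{\pm(2,1),\pm(1,-2)\}$.

Each of these eight types $(w_1,w_2)$ has $\mu_1>\mu_2>\mu_3$ throughout $I$. Put $\alpha=e^{\mu_2-\mu_1}$ and $\beta=e^{\mu_3-\mu_1}$. The memoryless property gives

$$\Pr(2\succ1)=\frac\alpha2,\qquad\Pr(3\succ1)=\frac\beta2,\qquad\Pr(3\succ2)=\frac{\beta}{2\alpha},$$

$$\Pr(2\succ3\succ1)=\Pr(3\succ2\succ1)=\frac{\alpha\beta}6.$$

The other four ranking probabilities follow from these by subtraction. The mixture probabilities therefore depend only on the four separate laws of $w_1$, $w_2$, $w_2-w_1$ and $w_1+w_2$. Under both $\nu$ and $\nu'$, the first two are uniform on $\{\pm1,\pm2\}$ and the last two are uniform on $\{\pm1,\pm3\}$. So the two models give the same data, although they share no type.

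The proof in [2] misses Example 1 because it assumes that the slopes have distinct absolute values. It misses Example 2 because it uses one relabeling of the types for all pairs. The following definitions address both points.

**Definition 1.** *A cdf $\Phi$ is **odd-rich** (respectively **even-rich**) at $a$ if it is smooth near $a$ and $\Phi^{(n)}(a)\neq0$ for infinitely many odd (respectively even) $n$.*

Niceness in [2] is a condition on ratios whose denominators are the high derivatives of $\Phi$. At any interior point where these ratios are defined, $\Phi$ is both odd-rich and even-rich. We need nothing about their limits.

**Definition 2.** *A pair $p$ is **informative** if $\Phi_p$ is even-rich at $a_p$, or if $(W^r+W^s)d_p\ne0$ for all $r,s$. The types are **separated** if, for every $K\times L$ matrix $W$, there is an informative pair $p$ such that*

$$W^sd_p=Wd_p\ \Longrightarrow\ W^s=W\qquad(1\le s\le S). \tag{4}$$

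**Theorem 2.** *Let each $\Phi_p$ be odd-rich at $a_p$. Suppose that $0\in I$, or that every $\Phi_p$ is real-analytic on $\mathbb R$.*

*(a) The ranking probabilities on $I$ determine $\delta$ up to a shift. If the types are separated, then $(\delta,\nu)$ is identifiable.*

*(b) Under (3), the types are separated for all $(W^1,\dots,W^S)$ outside a finite union $E$ of proper linear subspaces of $\mathbb R^{SKL}$. The set $E$ does not depend on $\delta$, the weights or the noise.*

**Corollary 1.** *Assume (3), and let the noise be i.i.d. normal, Gumbel or exponential. For every $I$, every $\delta$ and all weights, the model is identifiable whenever $(W^1,\dots,W^S)\notin E$.*

The idea is visible with two alternatives and scalar characteristics, where the theorem becomes the lemma below. Call a finitely supported measure $\rho$ on $\mathbb R$ *unpaired* if $\rho(b)\rho(-b)=0$ for every $b$, including $b=0$.

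**Lemma 1.** *Let the cdf $\Phi$ be odd-rich at $a$. Let $\rho,\rho'$ be finitely supported probability measures on $\mathbb R$ such that*

$$\sum_b\rho(b)\,\Phi(a+tb)=\sum_b\rho'(b)\,\Phi(a'+tb) \tag{5}$$

*for $0\le t\le1$. Then $a=a'$. If $\Phi$ is also even-rich at $a$, or if $\rho$ is unpaired, then $\rho=\rho'$.*

**Remark 2.** When $L=1$, one informative pair with $d_p\ne0$ gives separation. When $M=2$ and (3) holds, separation is also necessary for i.i.d. normal or Gumbel noise. Indeed, by Section A.3 it fails only if $\delta_1=\delta_2$ and some $W^r=-W^s$. As in Example 1, equal masses can then be moved from $\pm W^r$ to any other $\pm V$ without changing the data. We do not claim that separation is necessary when $M\ge3$.

**Remark 3.** For general noise, our assumptions concern the cdfs of noise *differences*, which are the cdfs to which the proof in [2] applies niceness. That proof also arranges $0\in I$ by translating $x$. This step is invalid, because translation makes $\delta$ depend on the type. We cover $0\notin I$ for analytic $\Phi_p$ and for exponential noise, and make no claim about that case for other noise.

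## 4 Conclusions

Rankings do not always identify a mixture of types, even under the rank condition of [2]. They do identify separated types, and the proof needs only an evaluation at zero, a comparison of powers and a comparison of masses. We leave open an exact description of the non-identifiable parameters for three or more alternatives.

## Appendix: Proofs

### A.1 On Strict Logarithmic Concavity

We use Prékopa's inequality [7]: if a finite measure $Q$ on $\mathbb R^M$ has a log-concave density, then

$$Q(\lambda A+(1-\lambda)B)\ge Q(A)^\lambda Q(B)^{1-\lambda} \tag{6}$$

for all convex sets $A,B$ and all $0<\lambda<1$.

*Proof of Theorem 1.* Let $P$ be the law of the noise and $f$ its density. A ranking $\pi$ has probability $P(C-\mu)$, where $C$ is the convex cone $\{u:u_{\pi(1)}\ge\dots\ge u_{\pi(M)}\}$. By (6), each term of $l$ is concave, and it is clearly invariant under $\delta$-shifts.

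If $\Psi'$ is not a $\delta$-shift of $\Psi$, the rank condition gives an agent for whom $\mu'-\mu$ is not a constant vector. A concave function on a segment that meets its chord at an interior point is affine. It therefore suffices to show, for this agent, that

$$P(H)^2>P(A)P(B),\qquad\text{where } A=C-\mu,\quad B=C-\mu',\quad H=\tfrac12(A+B).$$

We may assume $P(B)\le P(A)$, and then $P(B)\le P(H)$ by (6). Since $A\ne B$ and $f>0$, we have $A\not\subset B$. The inclusions $A\subset B$ and $H\subset B$ are both equivalent to $\mu'-\mu\in C$. Hence $H\not\subset B$, and $H\setminus B$ contains a closed ball $O$.

Choose an affine function $h\ge\log f$ with equality at the center of $O$. By strict concavity, the minimum $\eta$ of $h-\log f$ on $\partial O$ is positive. By convexity, $h-\log f\ge\eta$ outside $O$. Thus $g=\min(f,e^{h-\eta})$ is positive and log-concave, equals $f$ outside $O$, and is smaller than $f$ near the center.

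Put $\kappa=\int(f-g)$, so that $0<\kappa<P(H)$. Replacing $f$ by $g$ removes mass $\kappa$ from $H$, at most $\kappa$ from $A$, and none from $B$. So (6), applied to $g$, gives $(P(H)-\kappa)^2\ge(P(A)-\kappa)P(B)$. Rearranging,

$$P(H)^2-P(A)P(B)\ \ge\ \kappa\big[(P(H)-\kappa)+(P(H)-P(B))\big]>0.\qquad\square$$

### A.2 On Identifiability

*Proof of Lemma 1.* Setting $t=0$ gives $\Phi(a)=\Phi(a')$. If $a\ne a'$, then $\Phi$ is constant between them, so all its derivatives at $a$ vanish. Hence $a=a'$.

Put $c=\rho-\rho'$. Taking $n\ge1$ right derivatives of (5) at $t=0$ gives

$$\Phi^{(n)}(a)\sum_{b>0}\big(c(b)+(-1)^nc(-b)\big)\,b^n=0.$$

A finite sum $\sum_{b>0}k_bb^n$ with some $k_b\ne0$ is nonzero for all large $n$, because the largest such $b$ dominates. The odd orders therefore give $c(b)=c(-b)$ for all $b$.

If $\Phi$ is even-rich at $a$, the even orders likewise give $c(b)=-c(-b)$ for $b\ne0$, so $c$ vanishes away from $0$. If $\rho$ is unpaired, then for each $b$ one of $c(b),c(-b)$ is nonpositive, so $c\le0$. In either case $c=0$, since its total mass is zero. $\square$

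*Proof of Theorem 2.* (a) Let $(\delta',\nu')$ give the same ranking probabilities on $I$. Then the two models agree in (2) on $I$. In the analytic case this agreement extends to $\mathbb R^K$, so we may assume $0\in I$.

Fix a pair $p$. By avoiding finitely many hyperplanes, choose $x\in I$ such that $v\mapsto xv$ is injective on the finite set of all vectors $\pm W^sd_p$ and $\pm W'^sd_p$. Let $\rho$ and $\rho'$ be the laws of $xWd_p$ under $\nu$ and $\nu'$. Evaluating (2) at $tx$ gives (5), so $a_p=a_p'$ by Lemma 1. As $p$ is arbitrary, $\delta'=\delta$ up to a shift.

If $p$ is informative, then $\Phi_p$ is even-rich at $a_p$ or, by the choice of $x$, $\rho$ is unpaired. Lemma 1 gives $\rho=\rho'$. By injectivity, $Wd_p$ has the same law under $\nu$ and $\nu'$.

Now let the types be separated. For any matrix $W$, take an informative pair $p$ satisfying (4). Then

$$\nu'(\{W\})\le\nu'\{V:Vd_p=Wd_p\}=\nu\{V:Vd_p=Wd_p\}=\nu(\{W\}).$$

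Both measures have mass one, so $\nu'=\nu$.

(b) Relabel the alternatives so that $v_m=z_m-z_M$, for $1\le m\le L$, form a basis. Let $E$ be the union of the subspaces defined by

$$(W^r+W^s)d_p=0\qquad(\text{any } r,s,\ \text{and any } p \text{ with } d_p\ne0), \tag{7}$$

$$W^rv_1-W^sv_m=W^q(v_1-v_m)\qquad(r\ne s,\ \text{any } q,\ 2\le m\le L). \tag{8}$$

Each is proper. For (8), this is because one of $r,s$ differs from $q$, so its matrix occurs only once.

Take types outside $E$. By (7), every pair with $d_p\neq0$ is informative. Suppose some $W$ violates (4) for all these pairs. The pair $(1,M)$ gives a type $W^r\ne W$ with $W^rv_1=Wv_1$. For $2\le m\le L$, the pairs $(m,M)$ and $(1,m)$ give $s$ and $q$ with

$$W^sv_m=Wv_m,\qquad W^q(v_1-v_m)=W(v_1-v_m).$$

These three equalities imply the equation in (8), which forces $s=r$. Thus $W^r$ and $W$ agree on a basis, a contradiction. $\square$

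### A.3 Examples of Noise Distributions

This section proves Corollary 1.

#### A.3.1 Normal and Gumbel Distributions

Let $\Phi$ be any real-analytic cdf on $\mathbb R$. The functions $\Phi(a+t)-\Phi(a-t)$ and $\Phi(a+t)+\Phi(a-t)$ are bounded and analytic in $t$. If the Taylor series of either at $0$ terminates, that function is a bounded polynomial, hence constant.

The first function is never constant. The second is constant only if the distribution is symmetric about $a$. So $\Phi$ is odd-rich everywhere, and even-rich except at a center of symmetry.

Differences of i.i.d. normal or Gumbel variables are normal or logistic. Their cdfs are analytic, so Theorem 2 applies.

#### A.3.2 Exponential Distributions

After rescaling, the noise difference has cdf $\Phi(y)=\frac12e^y$ for $y\le0$ and $\Phi(y)=1-\frac12e^{-y}$ for $y\ge0$. All its derivatives are nonzero away from $0$, so Theorem 2 applies directly if $0\in I$ and the $\delta_m$ are distinct. The next lemma removes these two restrictions.

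**Lemma 2.** *For this $\Phi$, let finitely supported probability measures $\rho,\rho'$ satisfy (5) on some open interval, with $\rho$ unpaired. Then $a=a'$ and $\rho=\rho'$.*

*Proof.* Shrink the interval until every argument in (5) with $b\ne0$ has constant sign. Split the nonzero atoms by this sign into measures $\rho_\pm$ and $\rho'_\pm$, and write $|\cdot|$ for total mass. The functions $e^{bt}$ are linearly independent. Comparing constant terms and using $\rho(0)=0$, we get

$$|\rho_+|=|\rho'_+|+\rho'(0)\Phi(a'),\qquad|\rho_-|=|\rho'_-|+\rho'(0)(1-\Phi(a')). \tag{9}$$

Comparing coefficients of $e^{bt}$ for $b\ne0$, we get

$$e^{a'}\rho'_-(b)-e^a\rho_-(b)=e^{-a'}\rho'_+(-b)-e^{-a}\rho_+(-b).$$

Since $\rho$ is unpaired, one of the subtracted terms is zero, so both sides are nonnegative. By (9), the sum over $b$ of the left side is nonpositive if $a'\le a$, and that of the right side is nonpositive if $a'\ge a$. Hence both sides vanish for every $b$, which gives $\rho'_\pm=e^{\pm(a'-a)}\rho_\pm$.

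If $\rho_+$ and $\rho_-$ are both nonzero, the inequalities $|\rho'_\pm|\le|\rho_\pm|$ force $a=a'$. Otherwise (9) gives $\rho'(0)=0$, and total mass forces $a=a'$. In both cases $\rho'=\rho$. $\square$

For types outside $E$, repeat the proof of Theorem 2(a) with $x$ in the interior of $I$ and $t$ near $1$. If $d_p=0$, strict monotonicity of $\Phi$ gives $a_p=a'_p$. If $d_p\ne0$, then $\rho$ is unpaired by (7), and Lemma 2 replaces Lemma 1. The proof of Theorem 2(b) shows that these pairs suffice for (4), so $\nu'=\nu$. This completes the proof of Corollary 1. $\square$
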